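# Sampling Error Happens: Optimal Adjustment of Classifiers from Unpaired Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded general adjustment (BGA) reduces the proper loss of a classifier under any dataset shift, provided that the new class distribution is known exactly. We determine what is lost when this distribution is estimated from $m$ labels that come without features. Define the *optimism* as the largest expected amount by which BGA overstates its gain when it is given empirical class frequencies. For every classifier and every separable proper loss, including Brier score and log-loss, the minimax shortfall in guaranteed gain equals the optimism up to absolute constants. The constants do not depend on the number $k$ of classes, and an explicit adjuster attains the bound. For log-loss it follows that no estimator of the class distribution makes BGA safe for all classifiers. We therefore introduce hedged adjustment, whose excess log-loss is $\tilde O(k^{3/2}/\sqrt m)$ for every classifier and every shift, and prove that this rate is optimal among all methods up to logarithmic factors.

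## 1 Introduction

A classifier is often deployed on a population that differs from its training population, with no possibility of retraining. Sometimes labels from the new population are available although their features are not. A hospital may have a registry of past diagnoses, for example, recorded before the measurements used by the classifier were introduced.

Kull and Flach [11] showed how knowledge of the class distribution can be used to reduce Brier score and log-loss. Heiser, Allikivi and Kull [7] extended this to general proper losses with *bounded general adjustment* (BGA). Their guarantee makes no assumption about the classifier or the type of shift, but it needs the exact class distribution. They point out that this is rarely available, and study approximate class distributions experimentally. Three questions follow: how much of the gain must be lost when the class distribution is estimated, which estimate should be used, and whether BGA is then still the right method.

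Our contributions are these: (1) for every proper loss and classifier, we prove that the shortfall in guaranteed gain is at least an absolute constant times the *optimism* of BGA, however the class distribution is estimated; (2) for separable losses we construct an *add-one adjuster* that matches this bound up to an absolute constant, for every classifier, number of classes and sample size; (3) for the remaining losses we match it up to a factor $O(k)$, and show that some dependence on $k$ is necessary; (4) for log-loss we show that every form of BGA has unbounded excess loss over the set of classifiers, whereas a new *hedged adjuster* has a bound that holds for all of them; (5) we prove that order $k^3/\varepsilon^2$ labels, up to logarithms, are necessary and sufficient to come within a small $\varepsilon$ of exact adjustment for all classifiers.

Section 2 gives the background. Section 3 determines the cost of running BGA with an estimated class distribution. Section 4 considers arbitrary methods under log-loss, and Section 5 concludes. The theorems are proved in the Supplemental Material.

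## 2 Background and Related Work

### 2.1 Bregman Divergences and Adjustment

Let $\Delta$ be the probability simplex on $k\ge2$ classes, with vertices $e_1,\dots,e_k$. As in [7], a proper loss is represented by its Bregman divergence
$$d(a,b)=\phi(b)-\phi(a)-\langle b-a,\nabla\phi(a)\rangle ,$$
with the prediction as first argument. The function $\phi$ is continuous and strictly convex on $\Delta$. We assume that it is either differentiable on a neighbourhood of $\Delta$, or *steep*: differentiable in the relative interior, with gradient norm tending to infinity at the boundary. Brier score is of the first kind and log-loss of the second.

**Definition 1 (Separable Loss).** The loss is *separable* if $\phi(a)=\sum_j f_j(a_j)$ on $\Delta$, where each $f_j$ is continuous and convex on $[0,1]$.

Brier score, log-loss, the Tsallis losses and all binary losses are separable.

The test set has $n$ instances. The classifier's predictions $p$ and the unknown true posteriors $q$ are $n\times k$ matrices with rows in $\Delta$. The entries of $p$ are positive. The matrix $q$ is arbitrary, so every type of shift is allowed. Its average row is the class distribution $\pi$. Write $\bar d(a,b)=\frac1n\sum_i d(a_i,b_i)$, and let $Q_x$ be the set of matrices with rows in $\Delta$ and average row $x$.

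**Definition 2 (BGA [7] and its Gain).** For $x\in\Delta$, let
$$\alpha(x)=\arg\min_{a\in Q_x}\bar d(p,a),\qquad G(x)=\min_{a\in Q_x}\bar d(p,a).$$

Heiser et al. prove that replacing $p$ by $\alpha(\pi)$ reduces the expected loss by at least $G(\pi)$. No method can guarantee more, as the case $q=\alpha(\pi)$ shows. For log-loss, BGA is multiplicative adjustment and the reduction is exactly $G(\pi)$.

The function $G$ is convex and lower semicontinuous on a polytope, so it is continuous. Since the minimiser is unique, $\alpha$ is continuous too.

### 2.2 Related Work

Under prior probability shift, predictions can be corrected by Bayes' rule [15]. We make no such assumption. Kong et al. [10] obtain a projection guarantee of the same kind as [7] from a calibrated reference model.

With a single instance, our problem is the estimation of a discrete distribution under a Bregman divergence. Minimax results are known for particular divergences [9], and Braess and Sauer [2] used Bernstein polynomials to treat log-loss.

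The closest general result is due to Frongillo, Luo, Mehta and Schneider [6]. They use the Bernstein approximation error that we call the optimism $J_m$, and place the minimax *online regret* of any proper loss between $mJ_m$ and $O(k\log m)\,mJ_m$. For $m\ge k$, online-to-batch conversion then bounds our risk by $O(k\log m)J_m$. Their lower bound applies even to a forecaster who knows the distribution, so it does not bound the estimation risk. We prove a lower bound for the risk, remove the factor $\log m$ from the upper bound, and remove the factor $k$ for separable losses. Shalev-Shwartz et al. [16] had shown for bounded losses that learnability forces the optimism to vanish, with a polynomial loss in sample size.

Both of our adjusters try out each possible next label in turn. This idea comes from normalised maximum likelihood [17], last-step minimax prediction [18] and the sample minmax predictor [14]. The analysis uses the lattice methods of Topkis [19]. Theorem 4 is related to the stability of semi-discrete optimal transport [1]. The lower bound in Theorem 5 uses the moment-matching priors of [12, 4].

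## 3 Adjustment from Sampled Labels

From now on $\pi$ is unknown. We observe independent labels $y_1,\dots,y_m\sim\pi$ without their instances. The empirical distribution of $t$ independent labels is denoted by $\hat\pi_t$.

### 3.1 Shortfall and Optimism

It is convenient to describe BGA by its Lagrange multipliers. For an *offset* $\lambda\in\mathbb R^k$, define
$$a^\lambda_i=\arg\max_{a\in\Delta}\{\lambda\cdot a-d(p_i,a)\},\qquad A(\lambda)=\max_{x\in\Delta}\{\lambda\cdot x-G(x)\}.$$
Then $A(\lambda)$ is the average of the $n$ maxima on the left. Each $a^\lambda$ is the BGA to its own average row. Conversely, $\alpha(x)=a^\lambda$ whenever $\lambda$ is a subgradient of $G$ at $x$, and one exists for every positive $x$.

The three-point identity and the optimality of $a_i^\lambda$ give
$$d(p_i,q_i)-d(a^\lambda_i,q_i)=d(p_i,a^\lambda_i)+\langle q_i-a^\lambda_i,\nabla\phi(a^\lambda_i)-\nabla\phi(p_i)\rangle\ge d(p_i,a^\lambda_i)+\lambda\cdot(q_i-a^\lambda_i).$$
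Averaging over instances yields the guarantee
$$\bar d(p,q)-\bar d(a^\lambda,q)\ \ge\ \lambda\cdot\pi-A(\lambda).\tag{1}$$
For steep losses the maximisers are interior and (1) is an equality.

**Definition 3 (Shortfall).** The *shortfall* of an offset and the *minimax shortfall* are
$$S(\lambda,\pi)=G(\pi)-\lambda\cdot\pi+A(\lambda)\ge0,\qquad R_m=\inf_{\hat\lambda}\sup_{\pi\in\Delta}\mathbb E\,S(\hat\lambda,\pi).$$
The estimator $\hat\lambda$ may be randomised and may depend on the labels, the classifier and the loss.

For log-loss, $S(\lambda,\pi)$ is exactly the excess loss of $a^\lambda$ over $\alpha(\pi)$, for every $q\in Q_\pi$. Estimates with a zero entry give infinite worst-case log-loss, so $R_m$ is then the minimax excess loss of all methods that estimate the class distribution and apply BGA. For losses that are not steep, $S$ measures the shortfall of the guarantee (1), and the realised gain can be larger.

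**Definition 4 (Optimism).** Let $J_m(\pi)=\mathbb E\,G(\hat\pi_m)-G(\pi)$. The *optimism* is $J_m=\max_{\pi\in\Delta}J_m(\pi)$.

A user who treats the observed frequencies as exact expects to gain $G(\hat\pi_m)$. The optimism is the worst-case bias of this figure. Its definition involves no optimisation over estimators, and $J_m(\pi)$ can be simulated by running BGA.

**Theorem 1.** *For every loss, every classifier and every $m\ge1$,*
$$R_m\ \ge\ \tfrac13J_{24m}\ \ge\ \tfrac1{576}J_m .$$

The proof uses only that $G$ is convex and continuous. The bound therefore holds for the excess risk of any decision problem with finitely many outcomes whose optimal expected payoff is $G$.

### 3.2 The Add-One Adjuster

For a non-zero vector $X\ge0$ with sum $|X|$, put $G(X)=|X|\,G(X/|X|)$.

**Definition 5 (Add-One Adjuster).** Let $m\ge2$ and $s=\lfloor(m+1)/3\rfloor$. Draw $t$ uniformly from $\{s,\dots,2s-1\}$ and form the counts
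$$X_t=2\sum_{i=1}^{s}e_{y_i}+\sum_{i=s+1}^{s+t}e_{y_i}.$$
The *add-one adjuster* outputs $a^{\hat\lambda}$, where $\hat\lambda_j=G(X_t+e_j)-G(X_t)$.

Thus the offset of a class is the change in the optimal value of BGA caused by one imaginary label of that class. Adding a constant to all offsets has no effect, so $k$ runs of BGA suffice. There is no tuning parameter. Averaging $\hat\lambda$ over $t$ gives a deterministic version with the same guarantee, because $S$ is convex in $\lambda$.

**Theorem 2.** *For every separable loss, every classifier, every $m\ge2$ and every $\pi$, the add-one adjuster satisfies $\mathbb E\,S(\hat\lambda,\pi)\le7J_s$. Consequently,*
$$\tfrac1{576}\,J_m\ \le\ R_m\ \le\ 224\,J_m .$$

This is our main result. It covers unbounded losses, arbitrarily confident classifiers and samples in which most classes never occur. Taking $n=1$, it also gives the minimax risk of estimating a discrete distribution under each separable Bregman divergence, for all $k$ and $m$. We have not optimised the constants.

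### 3.3 Non-Separable Losses

**Theorem 3.** *(a) For every loss, classifier and $m\ge1$, we have $R_m\le770\,kJ_m$. For $m\ge k$ this bound is attained by BGA to Laplace's estimate $(m\hat\pi_m+\mathbf 1)/(m+k)$.*

*(b) The ratio $R_m/J_m$ is unbounded over all losses, $k$ and $m$, even when $n=1$.*

So for a fixed number of classes, the optimism gives the right order for every loss. Separability cannot simply be dropped from Theorem 2.

## 4 Hedged Adjustment

This section concerns log-loss. Take $k=n=2$, $p_1=(1-\epsilon,\epsilon)$ and $p_2=(\epsilon,1-\epsilon)$, with $L=\log\frac{1-\epsilon}{\epsilon}>0$. Then $G(\frac12,\frac12)=0$ and $G(x)\ge L|x_1-\frac12|-\log2$. Khintchine's inequality gives
$$J_m\ge L/\sqrt{8m}-\log2 .$$
By Theorem 1, $R_m\to\infty$ as $\epsilon\to0$, for every fixed $m$. No number of labels and no estimator makes BGA safe for all classifiers. To obtain a uniform guarantee we must leave the BGA family.

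**Definition 6 (Hedged Adjuster).** Let $b\ge0$ be a vector of lower bounds on the class proportions, with unassigned mass $\delta=1-|b|\ge0$. The *hedged adjuster* outputs the matrix
$$h(b)_{ij}=\frac{\alpha(b+\delta e_j)_{ij}}{Z_i},\qquad Z_i=\sum_{l=1}^k\alpha(b+\delta e_l)_{il}.$$

For each class $j$, it gives all the unassigned mass to $j$, runs multiplicative adjustment and keeps column $j$. It then normalises the rows.

**Theorem 4.** *For every classifier and every $q$ whose class distribution satisfies $\pi\ge b$,*
$$\bar d(h(b),q)-\bar d(\alpha(\pi),q)\ \le\ \log\bigl(1+(k-1)\delta\bigr).$$

To compare with all possible methods, define
$$R^*_{m,k}=\sup_{n,p}\ \inf_{\hat a}\ \sup_q\ \mathbb E\bigl[\bar d(\hat a,q)-\bar d(\alpha(\pi),q)\bigr],$$
where $\hat a$ is any possibly randomised map from the $m$ labels to a prediction matrix.

**Theorem 5.** *(a) Let $m\ge2$, $\beta=\log(mk)$ and $b_j=\bigl(\hat\pi_{m,j}-\sqrt{2\beta\hat\pi_{m,j}/m}\bigr)_+$. The predictions $\hat a_{ij}=(1-\frac1m)h(b)_{ij}+\frac1{mk}$ achieve*
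$$R^*_{m,k}\le\log\Bigl(1+(k-1)\sqrt{2k\beta/m}\Bigr)+\frac{2+\beta}{m}.$$

*(b) There are absolute constants $c,k_0>0$ such that, for $k\ge k_0$ and $m\ge k^3\log k$,*
$$R^*_{m,k}\ge\frac{c\,k^{3/2}}{\sqrt{m\log k}} .$$

Estimating $\pi$ to Kullback–Leibler accuracy $\varepsilon$ takes order $k/\varepsilon$ labels. Matching exact adjustment to accuracy $\varepsilon$ takes order $k^3/\varepsilon^2$, up to logarithms. In the lower bound, small errors in many classes add up, and their sum is passed along a chain of other classes.

## 5 Conclusion

For separable losses, the optimism of BGA determines the cost of estimating the class distribution up to absolute constants, classifier by classifier. For log-loss this cost is unbounded over classifiers. Hedged adjustment removes the dependence on the classifier, at a worst-case rate that is optimal up to logarithms. Two gaps remain open: the exact dependence on $k$ for non-separable losses, and the logarithmic factors in Theorem 5.

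# Supplemental Material: Theorems and Lemmas with Proofs

## S.1 The Lower Bound

**Lemma 1.** *Let $y_1,y_2,\ldots\sim\pi$ be independent, and let $w$ be a fixed probability vector with at most $m$ non-zero entries. Then $\mathbb E\,G(\sum_iw_ie_{y_i})\ge G(\pi)+J_m(\pi)$. Moreover, $J_m(\pi)$ is non-negative and non-increasing in $m$.*

*Proof.* Permuting $w$ within $m$ indices that contain its support leaves the expectation unchanged. Average over these permutations and apply Jensen's inequality. Uniform weights on $m-1$ indices give monotonicity, and Jensen's inequality gives non-negativity. ∎

**Lemma 2.** *If $M\ge m$, then $J_m\le8(M/m)J_M$.*

*Proof.* We may assume $M\ge2$. We use the Wright–Fisher process. Generation 1 consists of $M$ independent labels from $\pi$. Each later generation consists of $M$ draws with replacement from the previous one. If $x_t$ is the empirical distribution of generation $t$, then
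$$\mathbb E\,G(x_t)\le G(\pi)+tJ_M.\tag{2}$$

Let $K_t$ be the number of members of generation 1 with descendants in generation $t$. Tracing ancestors backwards shows that $K_t$ is distributed as the $t$-th state of a Markov chain started at $M$. This chain moves from $K$ to the number of distinct values among $K$ uniform draws from $M$ values. In the coordinate $z=(K-1)/(M-1)$, the expected next state is
$$1-(1-1/M)^{K-1}\le1-e^{-z}\le\frac{2z}{2+z}.$$
The last function is concave and increasing, so induction gives $\mathbb E(K_t-1)\le2(M-1)/(t+1)$. For $t=\lfloor4M/m\rfloor$, Markov's inequality gives $\mathbb P(K_t\le m)\ge\frac12$.

The genealogy is independent of the labels. Conditioning on it and applying Lemma 1 gives $\mathbb E\,G(x_t)\ge G(\pi)+\frac12J_m(\pi)$. Combine this with (2). ∎

**Proof of Theorem 1.** Put $M=24m$ and choose $\pi_0$ with $J_M(\pi_0)=J_M$. Draw $y_1,\dots,y_M\sim\pi_0$ independently. For $c\in[0,1]$, let
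$$\psi(c)=\mathbb E\,G\bigl(\pi_0+c(\hat\pi_m-\pi_0)\bigr)-G(\pi_0).$$
This function is convex and non-negative, with $\psi(0)=0$.

*Step 1: a prior.* Let the true class distribution be $\pi=\hat\pi_M$. The observed labels can be generated by drawing $m$ uniform indices from $\{1,\dots,M\}$. Extend the set of drawn indices, by a fixed rule, to a set $I$ of size $m$.

Condition on the indices, the labels in $I$ and the estimator's randomness. Then $\hat\lambda$ is fixed, and $\pi$ has conditional mean
$$\nu=\pi_0+\tfrac1{24}\Bigl(\tfrac1m\sum_{i\in I}e_{y_i}-\pi_0\Bigr).$$
Since $\hat\lambda\cdot\nu-A(\hat\lambda)\le G(\nu)$, we obtain
$$R_m\ge\mathbb E\,G(\pi)-\mathbb E\,G(\nu)=J_M-\psi(1/24).\tag{3}$$

*Step 2: a bound on $\psi(1/24)$.* Let $(W_1,\dots,W_M)$ be the counts of $M$ uniform draws from $\{1,\dots,M\}$, independent of the labels. Put $x_2=\frac1M\sum_iW_ie_{y_i}$. By (2), $\mathbb E\,G(x_2)\le G(\pi_0)+2J_M$.

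Split the indices into $m$ fixed groups of 24. Select an index with the largest count in each group, and let $c$ be the sum of the selected counts divided by $M$. Given $W$, apply Jensen's inequality over the unselected labels and over permutations of the selected ones. This gives
$$2J_M\ge\mathbb E\,\psi(c)\ge\psi(\mathbb Ec).$$

We claim that $\mathbb Ec\ge3/24$. We have
$$\mathbb P(W_1=r)=\frac{(1-1/M)^{M-1}}{r!}\prod_{i=1}^{r-1}\frac{M-i}{M-1},\qquad(1-1/M)^{M-1}\ge e^{-1}.$$
For $M\ge24$, the terms $r=2,3,4$ give $\mathbb P(W_1\ge2)\ge0.25$, $\mathbb P(W_1\ge3)\ge0.072$ and $\mathbb P(W_1\ge4)\ge0.013$. Mallows' inequality for multinomial counts [13] gives $\mathbb P(W_1<r,\dots,W_{24}<r)\le\mathbb P(W_1<r)^{24}$. The expected maximum in a group is therefore at least
$$2(1-0.75^{24})+(1-0.928^{24})+(1-0.987^{24})>3,$$
which proves the claim.

By convexity, $2J_M\ge3\psi(1/24)$. Now (3) gives $R_m\ge J_M/3$, and Lemma 2 gives $J_M\ge J_m/192$. ∎

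## S.2 The Add-One Adjuster

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. A function $B$ is *submodular* if $B(\lambda\vee\lambda')+B(\lambda\wedge\lambda')\le B(\lambda)+B(\lambda')$.

**Lemma 3.** *For a separable loss, $A$ is submodular.*

*Proof.* Let $f_j^*(z)=\max_{a\in[0,1]}\{za-f_j(a)\}$ and $\theta=\nabla\phi(p_i)$. By Lagrange duality, the maximum defining $a_i^\lambda$ equals a constant plus
$$\min_{\tau\in\mathbb R}\Bigl\{\tau+\sum_jf_j^*(\lambda_j+\theta_j-\tau)\Bigr\}.$$
A convex function of $\lambda_j-\tau$ is submodular in $(\lambda_j,\tau)$. Sums and partial minima of submodular functions are submodular [19]. ∎

In the next two lemmas, $B:\mathbb R^k\to\mathbb R$ is submodular and satisfies $B(\lambda+c\mathbf 1)=B(\lambda)+c$. Put $F_X(\lambda)=\lambda\cdot X-|X|B(\lambda)$. We call a maximiser of $F_X$ *unique* if it is unique up to adding constants.

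**Lemma 4.** *Let $X\ge0$, $\delta\ge0$ and $v\in\Delta$. Suppose that $\lambda$ is the unique maximiser of $F_{X+\delta v}$ and that $\lambda'$ maximises $F_{X+\delta e_j}$. Then $\lambda'-\lambda$ attains its largest entry at $j$.*

*Proof.* Call the two objectives $F$ and $F'$, and add a constant to $\lambda'$ so that $\lambda'_j=\lambda_j$. Submodularity gives
$$F(\lambda\vee\lambda')+F'(\lambda\wedge\lambda')\ge F'(\lambda)+F'(\lambda')+\delta(v-e_j)\cdot(\lambda\vee\lambda')\ge F(\lambda)+F'(\lambda').$$
Hence $\lambda\vee\lambda'$ maximises $F$. It agrees with $\lambda$ at $j$, so it equals $\lambda$. Thus $\lambda'\le\lambda$. ∎

Suppose now that $F_X$ has a unique maximiser for every non-zero $X\ge0$. Let $u(X)$ be the maximiser with $B(u(X))=0$, and let $H(X)=\max F_X$. The function $H$ is a maximum of linear functions of $X$, so it is subadditive. Also $u(X)\cdot Y\le H(Y)$, with equality at $Y=X$.

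**Lemma 5.** *Let $X=U+V$ with non-zero $U,V\ge0$. Put $w_j=H(X+e_j)-H(X)$ and $\bar u_j=u(X+e_j)_j$. Then every non-negative integer vector $Y$ with $|Y|=|V|$ satisfies*
$$w\cdot Y\le H(Y)+H(U)-H(X)+\bar u\cdot V .$$

*Proof.* Write $u^j=u(X+e_j)$. By Lemma 4, $u^j-u^l$ attains its largest entry at $j$. This entry is non-negative, because $(u^j-u^l)\cdot(X+e_j)\ge0$. Hence $u^l\le\bar u$ for every $l$.

The function $\Gamma=H(X)-F_X$ is non-negative and submodular, so $\Gamma(\lambda\vee\lambda')\le\Gamma(\lambda)+\Gamma(\lambda')$. From $H(X+e_j)=u^j\cdot X+\bar u_j$ we get $w_j=\bar u_j-\Gamma(u^j)$.

Let $\lambda$ be the coordinatewise maximum of the $u^j$ with $Y_j\ge1$. Then
$$\lambda\le\bar u,\qquad\lambda\cdot Y=\bar u\cdot Y,\qquad\Gamma(\lambda)\le\sum_jY_j\Gamma(u^j).$$
In particular, $\lambda\cdot Y-\Gamma(\lambda)\ge w\cdot Y$. Since $|U+Y|=|X|$,
$$H(U)+H(Y)\ge F_{U+Y}(\lambda)=H(X)-\Gamma(\lambda)+\lambda\cdot Y-\lambda\cdot V\ge H(X)+w\cdot Y-\bar u\cdot V.\qquad∎$$

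**Proof of Theorem 2.**

*Step 1: regularisation.* For $\eta>0$, let $B(\lambda)=A(\lambda)+\eta\sum_{j<l}(\lambda_j-\lambda_l)^2$. It is submodular by Lemma 3. The penalty is strictly convex and coercive modulo constants, so every $F_X$ with $X\ne0$ has a unique maximiser.

As $\eta\downarrow0$, the function $H$ increases to $G$ by convex duality. The convergence is uniform on $\Delta$ by Dini's theorem. The offset $\hat\lambda$, the optimism $J_s$ and
$$S(\lambda,\pi)=G(\pi)-\lambda\cdot\pi+\max_{x\in\Delta}\{\lambda\cdot x-G(x)\}$$
are all continuous under uniform changes of $G$. It therefore suffices to prove the bound with $H$ in place of $G$ in all three. We do so, writing $g=H(\pi)$ and $w^t_j=H(X_t+e_j)-H(X_t)$.

*Step 2: the linear term.* Using one more independent label, define $X_t$ also for $t=2s$. Then $\mathbb E\,w^t\cdot\pi=\mathbb E\,H(X_{t+1})-\mathbb E\,H(X_t)$. Jensen's inequality gives $\mathbb E\,H(X_{2s})\ge4sg$, and subadditivity gives $\mathbb E\,H(X_s)\le3s(g+J_s)$. Averaging over $t$ yields
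$$\mathbb E\,\hat\lambda\cdot\pi\ge g-3J_s.\tag{4}$$

*Step 3: the maximum.* Fix $t\ge s$ and write $X_t=U+V$, where $U$ and $V$ are the two terms in Definition 5. For $x\in\Delta$, apply Lemma 5 with $Y$ equal to the counts of $t$ independent draws from $x$, and average over $Y$. Since $\mathbb E\,H(Y)\le t(H(x)+J_s)$,
$$\max_{x\in\Delta}\{w^t\cdot x-H(x)\}\le J_s+\frac{H(U)-H(X_t)+\bar u\cdot V}{t}.$$
We have $\mathbb E\,H(U)\le2s(g+J_s)$ and $\mathbb E\,H(X_t)\ge(2s+t)g$.

It remains to bound $\mathbb E\,\bar u\cdot V$, and this is why the first $s$ labels are counted twice. Fix $i$ with $s<i\le s+t$. The vector $X'=X_t+e_{y_i}$ gives weight 2 to each of $y_1,\dots,y_s,y_i$, so it is symmetric in these $s+1$ labels. If $\pi'$ is their empirical distribution, exchangeability gives
$$\mathbb E\,\bar u_{y_i}=\mathbb E\,u(X')_{y_i}=\mathbb E\,u(X')\cdot\pi'\le\mathbb E\,H(\pi')\le g+J_s .$$
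Thus $\mathbb E\,\bar u\cdot V\le t(g+J_s)$, and
$$\mathbb E\max_{x\in\Delta}\{w^t\cdot x-H(x)\}\le J_s+\frac{(2s+t)J_s}{t}\le4J_s.\tag{5}$$

Together, (4) and (5) give $\mathbb E\,S(\hat\lambda,\pi)\le7J_s$. Since $s\ge m/4$, Lemma 2 gives $7J_s\le224J_m$. The lower bound is Theorem 1. ∎

## S.3 Non-Separable Losses

**Lemma 6.** *Let $z\in\Delta$ have all entries at least $1/M$. If $\sum_jv_j=0$ and $M\sum_jv_j^2/z_j\le1/16$, then $z\pm v\in\Delta$ and $G(z+v)+G(z-v)-2G(z)\le J_M$.*

*Proof.* Let $\hat z$ be the empirical distribution of $M$ draws from $z$. Take $f\in\mathbb R^k$ with variance $\sigma^2$ under $z$, and let $T=f\cdot(\hat z-z)$. After centring $f$ we have $f_j^2\le M\sigma^2$. Hence $\mathbb ET^2=\sigma^2/M$ and $\mathbb ET^4\le4\sigma^4/M^2$. The inequalities of Hölder and Cauchy–Schwarz give
$$\mathbb E|T|\ge\frac{\sigma}{2\sqrt M}\ge2f\cdot v .$$
As a function of $f$, the left side is the support function of the compact convex set $\{\mathbb E[\omega(\hat z-z)]:|\omega|\le1\}$, where $\omega$ ranges over functions of $\hat z$. So $2v=\mathbb E[\omega(\hat z-z)]$ for some such $\omega$, and
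$$z\pm v=\mathbb E\Bigl[\tfrac{1\pm\omega}2\,\hat z+\tfrac{1\mp\omega}2\,z\Bigr].$$
Apply Jensen's inequality for both signs and add. ∎

**Proof of Theorem 3(a).** For $m<k$, take $\lambda_j=G(e_j)$. Then $A(\lambda)=J_1$ and $G(\pi)\le\lambda\cdot\pi$, so $S(\lambda,\pi)\le J_1\le8kJ_m$.

For $m\ge k$, let $N$ be the label counts and put $M=m+k$, $x=(N+\mathbf 1)/M$ and $\bar x=\mathbb Ex$. Let $\lambda$ be a subgradient of $G$ at $x$, and define
$$\chi=M\sum_j\frac{(x_j-\bar x_j)^2}{\min(x_j,\bar x_j)} .$$
Divide the segment from $x$ to $\bar x$ into $L=\lfloor4\sqrt\chi\rfloor+1$ equal steps. Lemma 6 applies at each division point, including $x$. The function $S(\lambda,\cdot)$ is non-negative, vanishes at $x$ and has the same second differences as $G$. Hence
$$S(\lambda,\bar x)\le L^2J_M\le(32\chi+2)J_M.$$

With $a=m\pi_j$, the $j$-th term of $\chi$ is at most $\frac{(N_j-a)^2}{a+1}+\frac{(N_j-a)^2}{N_j+1}$. The first fraction has mean at most 1. The second has mean $(a+1)^2\,\mathbb E\frac1{N_j+1}-(a+1)\le2$, because $\mathbb E\frac1{N_j+1}\le\min(1,1/a)$. Thus $\mathbb E\chi\le3k$.

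Now $\bar x=\pi+\epsilon(v-\pi)$, where $v$ is uniform and $\epsilon=k/M\le\frac12$. Let $\psi\ge0$ be the function $c\mapsto G(\pi+c(v-\pi))$ minus a tangent at $c=\epsilon$. Since $S(\lambda,2\bar x-\pi)\ge0$,
$$S(\lambda,\pi)\le2S(\lambda,\bar x)+\psi(0)+\psi(2\epsilon).$$

Draw $r=\lfloor1/\epsilon\rfloor\ge2$ labels from the mixture $\bar x$, and let $K$ be the number that come from $v$. Jensen's inequality given $K$ shows that $\mathbb E\,\psi(K/r)\le J_r$. We have $\mathbb P(K=0)\ge\frac14$ and $\mathbb P(K=2)\ge\frac14\binom r2(r+1)^{-2}\ge\frac1{36}$. Also $\psi(2/r)\ge\psi(2\epsilon)$. Since $r\ge M/(2k)$, Lemma 2 gives
$$\psi(0)+\psi(2\epsilon)\le36J_r\le576\,kJ_M .$$
In total, $\mathbb E\,S(\lambda,\pi)\le(768k+4)J_M\le770\,kJ_m$. ∎

**Proof of Theorem 3(b).** We use two published facts.

- For every $r\ge2$ there is a finite, properly $r$-coloured graph without induced 4-cycles that has a non-empty family $\mathcal F$ of $r$-cliques with the following property. Any vertex of any member can be replaced by a different vertex to give another member. This is the construction of [8], in the form given in [3, Section 5].
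- A graph on $v$ vertices without induced 4-cycles has $O(v^2)$ maximal cliques [5].

Take $r=2m$ and let the classes be the vertices. Let $G(x)$ be the largest mass that $x$ gives to a clique.

Given $2t$ labels, obtain $\hat\pi_t$ by pairing them and choosing one label from each pair at random. Then $G(\hat\pi_t)-G(\hat\pi_{2t})$ is at most a maximum of $O(t^2)$ Rademacher sums, each with $t$ coefficients bounded by $1/(2t)$. Its expectation is $O(\sqrt{\log(2t)/t})$. Summing over $t=m,2m,4m,\dots$ gives $J_m=O(\sqrt{\log(2m)/m})$.

Next let $\pi$ be uniform on a uniformly random member of $\mathcal F$, so that $G(\pi)=1$. The vector $u=\hat\lambda-A(\hat\lambda)\mathbf 1$ satisfies $u\cdot x\le G(x)\le1$ on $\Delta$. Condition on the colours of the observed labels, which are independent of the clique. At least half of the colours are unobserved.

For an unobserved colour, condition further on the clique's other vertices and on the estimator's randomness. Then $u$ is fixed. The remaining vertex is uniform on at least two vertices of one colour, so its law $\nu$ satisfies $u\cdot\nu\le G(\nu)\le\frac12$. Hence $\mathbb E\,u\cdot\pi\le\frac34$, and $R_m\ge\frac14$.

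Finally, $G$ is a uniform limit of smooth strictly convex functions $\phi$. For $n=1$ the gain function is $\phi$ plus an affine function. Both $R_m$ and $J_m$ are unaffected by affine terms and are continuous under uniform limits. ∎

## S.4 Hedged Adjustment

**Proof of Theorem 4.** Write $\pi=b+\delta v$ with $v\in\Delta$, and suppose first that $b$ is positive. For log-loss,
$$A(\lambda)=\frac1n\sum_i\log\sum_lp_{il}e^{\lambda_l},\qquad a^\lambda_{ij}=\frac{p_{ij}}{\sum_lp_{il}e^{\lambda_l-\lambda_j}} .$$
With $B=A$, the function $F_x$ has a unique maximiser for every positive $x$. By Lemma 4, passing from $\pi$ to $b+\delta e_j$ does not increase any difference $\lambda_l-\lambda_j$. Hence
$$\alpha(\pi)_{ij}\le\alpha(b+\delta e_j)_{ij}=Z_i\,h(b)_{ij}.$$
By continuity of $\alpha$, this also holds when $b$ has zero entries.

Column $j$ of $\alpha(b+\delta e_j)$ has mean $b_j+\delta$, so $\frac1n\sum_iZ_i=1+(k-1)\delta$. The excess loss is therefore
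$$\frac1n\sum_{i,j}q_{ij}\log\frac{\alpha(\pi)_{ij}}{h(b)_{ij}}\le\frac1n\sum_i\log Z_i\le\log\bigl(1+(k-1)\delta\bigr).\qquad∎$$

**Proof of Theorem 5(a).** For $x>y$, the binary relative entropy satisfies $\mathrm{kl}(x\|y)\ge(x-y)^2/(2x)$. Chernoff's bound then gives $\mathbb P(b_j>\pi_j)\le e^{-\beta}$, so $\pi\ge b$ with probability at least $1-1/m$. By Cauchy–Schwarz, $\delta\le\sqrt{2k\beta/m}$.

If $\pi\ge b$, apply Theorem 4 and note that the mixing costs at most $-\log(1-1/m)\le2/m$. Otherwise the excess loss is at most $\beta$, because $\hat a_{ij}\ge1/(mk)$. ∎

**Proof of Theorem 5(b).**

*Step 1: the classifier.* Put $r=\lfloor(k-1)/3\rfloor$ and $n=3r+1$. We use $2r$ paired classes $l^\pm$, for $1\le l\le r$, and a chain of classes $c_0,\dots,c_r$. Any remaining classes have proportion zero. Each of the $n$ classes used is the *home* of one instance. The *allowed moves* are
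$$l^\pm\to c_0,\qquad c_{s-1}\to c_s\quad(1\le s\le r),\qquad c_r\to l^\pm .$$
Let $p_{ij}$ be proportional to $1$ at the home of instance $i$, to $e^{-L}$ at classes one allowed move away from it, and to $e^{-L^2}$ elsewhere.

Let $\tau\in[0,1]$, and let $\theta\in\mathbb R^r$ satisfy $\|\theta\|_1\le1$. Define $\pi^\theta$ by giving $n\pi^\theta$ the value $1\pm\theta_l$ at $l^\pm$, the value $1+\tau$ at $c_0$, the value $1-\tau$ at $c_r$, and the value $1$ on the rest of the chain.

Consider a matrix in $Q_{\pi^\theta}$ that uses only homes and allowed moves, and let $f$ be the mass it moves into $c_0$. The column sums force every link of the chain to carry $f-\tau$, and force $c_r$ to send out $f$. The total moved mass is $2f+r(f-\tau)$.

We must have $f\ge\tau$. We must also have $f\ge\|\theta\|_1$, since one class in pair $l$ has to lose $|\theta_l|$. The value $f=\max(\tau,\|\theta\|_1)$ is feasible: any extra mass can leave one paired class and be returned to it from $c_r$.

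Up to a term bounded independently of $L$, $n\bar d(p,a)$ equals $L$ times the mass on allowed moves plus $L^2$ times the mass on other moves. As $L\to\infty$, every limit point of $\alpha(\pi^\theta)$ therefore uses only allowed moves and minimises $f$. Thus the entry of $\alpha(\pi^\theta)$ on each link converges to $(\|\theta\|_1-\tau)_+$.

Take $q=\alpha(\pi^\theta)$, and let $\hat a_s$ be the entry of $\hat a$ on link $s$. Relative entropy dominates squared Hellinger distance, so the excess loss is at least
$$\frac1n\sum_{s=1}^r\Bigl(\sqrt{\hat a_s}-\sqrt{(\|\theta\|_1-\tau)_+}\Bigr)^2-o(1).\tag{6}$$
Here $o(1)\to0$ as $L\to\infty$, uniformly over $\hat a$ and over any finite set of $\theta$. The law of the labels does not depend on $L$.

*Step 2: two priors.* We use the following consequence of Bernstein's theorem on polynomial approximation of $|z|$ [12, 4]. There is an absolute constant $\kappa>0$ such that, for every $D\ge1$, two probability measures $\mu_0,\mu_1$ on $[-1,1]$ have equal moments up to order $D$ and satisfy
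$$\int|z|\,d\mu_1-\int|z|\,d\mu_0\ge\kappa/D.$$
By Carathéodory's theorem they may be taken finitely supported.

Put $D=\lceil\log(4r)\rceil$ and $\rho^2=Dn/(2e^3m)$. Since $m\ge k^3\log k$, we have $r\rho\le1$. Under hypothesis $i\in\{0,1\}$, draw the numbers $\theta_l/\rho$ independently from $\mu_i$. Define $\gamma$ and $\tau$ by
$$3\gamma=\mathbb E_1\|\theta\|_1-\mathbb E_0\|\theta\|_1\ge\kappa r\rho/D,\qquad\tau=\mathbb E_0\|\theta\|_1+\gamma\in[0,1].$$
By Chebyshev's inequality, both $\mathbb P_0(\|\theta\|_1>\tau)$ and $\mathbb P_1(\|\theta\|_1<\tau+\gamma)$ are at most $9D^2/(\kappa^2r)$. This is at most $\frac18$ for $k\ge k_0$.

*Step 3: the labels cannot separate the priors.* Condition on the pair or chain class to which each label belongs. The law of this information does not depend on $\theta$. The remaining signs are independent across pairs.

If pair $l$ has $N_l$ labels with signs $\sigma_i$, their density relative to fair signs is $\prod_i(1+\theta_l\sigma_i)$. Expand this product and average over each prior. The terms of degree at most $D$ agree, and the coefficients of degree $t$ differ by at most $2\rho^t$. By Parseval's identity, the total variation distance for this pair is at most $\bigl(\sum_{t>D}\binom{N_l}t\rho^{2t}\bigr)^{1/2}$.

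The count $N_l$ is binomial with parameters $m$ and $2/n$. So for $t>D$,
$$\mathbb E\binom{N_l}{t}\rho^{2t}\le\frac{(D/e^3)^t}{t!}\le e^{-2t}.$$
Summing over pairs, the total variation distance between the two laws of the sample is at most $re^{-D}\le\frac14$.

*Step 4: conclusion.* For every method and every link $s$, Steps 2 and 3 give
$$\mathbb P_0\bigl(\hat a_s\ge\tfrac\gamma4,\ \|\theta\|_1\le\tau\bigr)+\mathbb P_1\bigl(\hat a_s<\tfrac\gamma4,\ \|\theta\|_1\ge\tau+\gamma\bigr)\ge\tfrac12 .$$
On either event, the $s$-th term of the sum in (6) is at least $\gamma/4$. Average over the two hypotheses and let $L\to\infty$. Since $r/n\ge\frac14$,
$$R^*_{m,k}\ge\frac{\gamma}{64}\ge\frac{\kappa r}{192}\sqrt{\frac{n}{2e^3mD}}\ge\frac{c\,k^{3/2}}{\sqrt{m\log k}}.\qquad∎$$
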